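# Tail Thresholds: A Sharp Checkpoint Criterion for GRPO with Separable Log-Linear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpoints from supervised fine-tuning (SFT) are often valued for their pass@$K$, on the premise that reinforcement learning will turn this coverage into single-sample accuracy. We determine when the premise holds for on-policy GRPO without KL regularization, for log-linear policies on linearly separable tasks with one rewarded response per prompt. The answer compares the checkpoint's *tail exponent* $c_\star$, for which $1-\text{pass@}K\approx K^{-c_\star}$, with an *interference ratio* $\kappa$ of the feature set. If $\kappa<\min\{c_\star,1\}$, GRPO almost surely reaches every accuracy below one. If $\kappa>\min\{c_\star,1\}$, the checkpoint is imperfect, and the prompt distribution is nonatomic, then some assignment of features to prompts makes GRPO lose a set of prompts forever with high probability.

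Running time has a second threshold. Suppose the initial success probability $p_0$ has a bounded moment $\mathbb E[p_0^{-c}]$, with $c\le1$. At constant confidence, the worst-case time is polynomial in this moment, the inverse margin and the inverse error exactly when $c>2\kappa$. The exponent of the inverse error is then exactly $(1+c)/(c-2\kappa)$. Finally, in a power-law model of the demonstrations, the filtered objective TailSFT can keep a checkpoint above the first threshold when standard SFT falls below it.

| Order $c\le 1$ of the moment bound | Does GRPO reach every accuracy? | Worst-case steps to error $\varepsilon$ |
|---|---|---|
| $c<\kappa$ | Not always | Infinite |
| $\kappa<c<2\kappa$ | Almost surely | Exponential in a power of the inverse margin |
| $c>2\kappa$ | Almost surely | $\varepsilon^{-(1+c)/(c-2\kappa)+o(1)}$ |

**Table 1: Three regimes for GRPO with log-linear policies on separable tasks.** In the second row the moment is polynomial in the inverse margin. The third row omits polynomial factors in both.

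## 1 Introduction

A language model usually enters reinforcement learning (RL) from an SFT checkpoint, and the checkpoint with the best SFT metrics need not give the best final model (Kang et al., 2026). Malladi et al. (2026) respond with TailSFT, which drops the demonstrations whose loss has fallen most relative to the base model. Their checkpoints often have better pass@16, and they reach higher accuracy after GRPO (Shao et al., 2024). The proposed explanation is the coverage principle (Chen et al., 2026): RL can reinforce the responses that its initialization can sample. Their theory compares the coverage of SFT objectives in a model without prompts, and does not analyze the RL stage.

The step from coverage to final accuracy is not automatic. Prompts share parameters, so an update on one prompt can lower the success probability of another. GRPO samples from its current policy, so the damaged prompt then supplies fewer of the updates that would repair it. Prompts can be lost permanently in this way (*Solvable Yet Lost*, 2027). The closest guarantees in terms of initial coverage modify the algorithm, by continuing to sample from the base model (Mousavi-Hosseini and Erdogdu, 2026) or by regularizing toward a moving reference (Huang et al., 2026). They leave open what an SFT stage should aim for:

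> *Which property of a checkpoint determines whether unmodified GRPO turns its coverage into accuracy?*

**Contributions.** We answer this question for log-linear policies on linearly separable tasks with one rewarded response per prompt. We analyze sampled GRPO with one prompt per step, a constant step size and no KL term.

1. We identify the criterion. Away from the boundary case, and for nonatomic prompt distributions, GRPO succeeds from an imperfect checkpoint for every assignment of features from a given set if and only if $\min\{c_\star,1\}$ exceeds the interference ratio $\kappa$ of that set (Theorem 3.1).
2. We find a second threshold, at $2\kappa$, for polynomial running time under a moment bound of order at most one. Above it we determine the exact worst-case exponent (Theorem 3.1).
3. We show that whenever $0<\kappa<1$, cross-entropy and pass@$K$ up to any fixed $K$ can all prefer a checkpoint whose accuracy stays near zero over one from which GRPO succeeds (Corollary 4.1).
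4. We connect the criterion to filtering. In a one-parameter power-law model, TailSFT has a better exponent than standard SFT exactly when standard SFT lowers the exponent of the base model (Proposition 4.2). An offset filter inside GRPO removes the tail condition, at a cost whose exponent grows with $\kappa$ (Proposition 4.3).

**Broader outlook.** The usual reason to care about poorly covered prompts is that RL may fail to solve them. Our lower bounds show a different danger. RL does solve them, one difficulty level after another, and these updates destroy prompts that were adequately covered. A tail that is nearly invisible to pass@16 can thus decide the outcome on almost the whole distribution.

## 2 Preliminaries on Coverage and Interference

The criterion uses one number from the checkpoint and one from the features.

**Notation and setting.** Prompts are drawn from $\mu$. Each prompt has a countable set of responses, exactly one of which is rewarded unless stated otherwise. The checkpoint $\pi_0$ has full support and is otherwise arbitrary. For a bounded feature map $\phi$ into $\mathbb R^d$, RL trains
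$$\pi_\theta(y\mid x)\propto\pi_0(y\mid x)\,e^{\langle\theta,\phi(x,y)\rangle}$$
from $\theta=0$. We write $p_\theta(x)$ for the success probability and $\operatorname{err}(\theta)=\mathbb E_x[1-p_\theta(x)]$.

**The tail of the coverage profile.** The SFT loss of the checkpoint on the rewarded response is $\ell(x)=\log(1/p_0(x))$. The coverage profile of Chen et al. (2026) becomes $\operatorname{Cov}_N=\Pr[\ell(x)\ge\log N]$.

**Definition 2.1 (Tail exponent and moments).** The checkpoint has tail exponent $c_\star\in(0,\infty]$ if $-\log\operatorname{Cov}_N/\log N\to c_\star$ as $N\to\infty$. Its moment of order $c>0$ is $M_c=\mathbb E[p_0(x)^{-c}]$.

The moment is finite for $c<c_\star$. A finite exponent can be read from the pass@$K$ curve. For every $\xi>0$,
$$(1-1/K)^K\operatorname{Cov}_K\;\le\;1-\text{pass@}K\;\le\;\operatorname{Cov}_{K^{1-\xi}}+e^{-K^\xi},$$
so $1-\text{pass@}K=K^{-c_\star+o(1)}$. It can also be read from a filtered loss: the mean of the largest $q$ fraction of the losses is $(1/c_\star+o(1))\log(1/q)$ as $q\to0$.

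**Interference.** A *contrast* is a vector $\phi(x,y)-\phi(x,y')$ with $y$ rewarded and $y'$ unrewarded. We assume that all contrasts lie in a compact convex subset $Z$ of the unit ball whose *margin* $\gamma=\min_{z\in Z}\|z\|$ is positive. Equivalently, some unit vector $w$ has $\langle w,z\rangle\ge\gamma$ on $Z$. Moving along $w$ improves all prompts at once, so the policy class can solve the task.

**Definition 2.2 (Interference ratio).** The interference ratio $\kappa=\kappa(Z)$ is the least $\kappa\ge0$ such that
$$\langle z,v\rangle\ge-\kappa\|v\|^2\qquad\text{for all }z,v\in Z.$$

A step along an average contrast $v$ raises the log-odds of the pairs in that average by $\|v\|^2$ on average. It changes the log-odds of another pair by $\langle z,v\rangle$. Thus $\kappa$ is the largest loss per unit of gain.

The ratio is zero when no two contrasts form an obtuse angle, and it is always at most $(1-\gamma)/(2\gamma)$. To see the latter, expand the square to check that $v/\|v\|^2$ lies within distance $1/(2\gamma)$ of $w/(2\gamma)$, then take the inner product with $z$.

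## 3 The Tail Threshold for GRPO

We first write GRPO in terms of contrasts. We then describe the mechanism on an example and state the main result.

### 3.1 The GRPO Update

Fix a group size $G\ge2$ and a step size $\eta\in(0,1]$. Step $k$ draws $x\sim\mu$ and $G$ independent responses from $\pi_{\theta_{k-1}}(\cdot\mid x)$. Suppose $j$ of them are rewarded. The advantages sum to zero, so the policy gradient step is
$$\theta_k=\theta_{k-1}+\eta\,\alpha_j\,\hat z,\qquad \alpha_j=\sqrt{j(G-j)}/G. \tag{1}$$
Here $\hat z\in Z$ is the mean feature of the successes minus the mean feature of the failures. There is no update when $j\in\{0,G\}$. Each group is used for one on-policy step, so ratio clipping has no effect.

Let $T_\varepsilon=\min\{k:\operatorname{err}(\theta_k)\le\varepsilon\}$. We say that GRPO *succeeds* if, almost surely, $T_\varepsilon<\infty$ for every $\varepsilon>0$.

### 3.2 Warm-Up: Drivers and Victims

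This subsection is informal. Consider two kinds of prompts: *drivers* with contrast $v$, and *victims* with contrast $z$, where $\langle z,v\rangle=-\kappa\|v\|^2$. The victims start at a small success probability $p$. If driver updates raise the drivers' log-odds by $t$, they lower the victims' log-odds by $\kappa t$. Victims then produce updates at a rate of about $pe^{-\kappa t}$.

Drivers produce updates in two ways. Solved drivers still fail occasionally, at a rate of about $e^{-t}$. Drivers whose initial log-odds were near $-t$ have just come within reach, and their mass is about $e^{-c_\star t}$. The victims' rate relative to the drivers' is therefore about
$$p\,e^{-(\kappa-\min\{c_\star,1\})t}.$$
If $\kappa>\min\{c_\star,1\}$, this has a small sum over the whole run, and the victims may never receive an update.

### 3.3 Theoretical Analysis

The main result shows that this example gives the correct threshold for arbitrary prompt distributions and any number of responses. It also shows that speed is governed by a different threshold.

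**Theorem 3.1 (Informal).** *In the setting of Section 2, GRPO has the following properties.*

1. *If $\kappa<\min\{c_\star,1\}$, it succeeds for every feature map with contrasts in $Z$. If also $\eta\le\gamma^2/(2G)$, then pass@1 converges to one almost surely.*
2. *Suppose $\kappa>\min\{c_\star,1\}$, $\mu$ is nonatomic and $\operatorname{err}(0)>0$. For some feature map with contrasts in $Z$, with high probability the success probability tends to zero on a set of positive mass.*
3. *If $2\kappa<c\le1$, then at any constant confidence level*
$$T_\varepsilon=\widetilde O\left(\Big(\frac{M_c^{1+2\kappa}}{\gamma^{2c}\,\varepsilon^{1+c}}\Big)^{1/(c-2\kappa)}\right).$$
*For $\kappa>0$, the exponent of $1/\varepsilon$ cannot be improved in any bound polynomial in $M_c$ and $1/\gamma$.*
4. *If $c\le2\kappa$, no bound polynomial in $M_c$, $1/\gamma$ and $1/\varepsilon$ holds. If $c<2\kappa$, constant error can require $\exp(\gamma^{-\Omega(1)})$ steps although $M_c=\gamma^{-O(1)}$.*

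The proof tracks the *gain* $\langle\hat z,\theta\rangle$ of a sampled group. This is the mean of $\log(\pi_\theta/\pi_0)$ over its successes minus the mean over its failures, so it is built from the same offsets that TailSFT ranks. A perceptron calculation shows that if all updates have gain at most $\tau$, then no prompt loses more than $\kappa(2\tau+1)$ in log-odds.

The tail of the checkpoint limits the gains seen in $T$ steps to about $c^{-1}\log T$. Success probabilities therefore shrink by at most about $T^{2\kappa/c}$, which $T$ samples can overcome when $c>2\kappa$. Between the two thresholds, we compare the growth of the damage with the growth of $\|\theta\|$ that the margin forces.

Appendix B gives the formal statement and proof. It also covers rules that use only groups with at least $b$ failures. For these, $\min\{c_\star,1\}$ becomes $\min\{c_\star,b\}$. A stricter group filter therefore tolerates more interference, but it does not relax the requirement $c_\star>\kappa$ on the checkpoint.

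**Connections to prior work.** The closest work is *Solvable Yet Lost* (2027). For finite sets of jointly solvable prompts, it shows that a prompt can be lost permanently, that a large enough margin rules this out, and that keeping only groups with one success can prevent it. Permanent loss and the roles of the margin and group filter are therefore known, and we claim no novelty for the qualitative case $c_\star=\infty$, which contains every finite prompt set. To our knowledge, the threshold in the checkpoint's tail, the second threshold and the exact rate are new.

Huang et al. (2026) ask which algorithms run in time polynomial in the response coverage, which is our $M_1$. They show that REINFORCE can fail to do so on a single prompt with real-valued rewards, and they obtain guarantees using reference resets. Theorem 3.1 with $c=1$ shows that, on separable binary-reward tasks and at constant confidence, unmodified GRPO has such a guarantee exactly when $\kappa<1/2$.

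Mousavi-Hosseini and Erdogdu (2026) bound the cost of policy gradient by a quantile of the base likelihood, using a fixed behavior policy that includes the base model. Under a moment bound of order $c$, their rate scales as $\varepsilon^{-(1+c)/c}$. This is our rate at $\kappa=0$.

## 4 Consequences for Filtered Fine-Tuning

We now apply the criterion to checkpoint selection and filtering. Throughout this section, RL uses update (1). Proofs are in Appendix C.

### 4.1 Finite Sampling Budgets Can Misrank Checkpoints

**Corollary 4.1.** *Let $0<\kappa(Z)<1$ and $\varepsilon,\delta\in(0,1)$. There are a task with contrasts in $Z$ and a checkpoint $\pi^{\rm bad}$, whose pass@$K$ tends to one, such that:*

- *With probability at least $1-\delta$, every GRPO iterate from $\pi^{\rm bad}$ has pass@1 at most $\varepsilon$.*
- *For every $K_0$, GRPO succeeds on the same task from another checkpoint that has strictly higher cross-entropy and strictly lower pass@$K$ for all $K\le K_0$.*

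The second checkpoint is slightly worse on most prompts, but its tail is truncated.

### 4.2 TailSFT Can Stay Above the Threshold

The graph task of Malladi et al. (2026) has two shards that the SFT model struggles to tell apart. We consider a version with a power-law family of shards.

Let $\mu$ be nonatomic and let the responses be $1,2,\dots$. Response $i$ is the rewarded one on a fraction $i^{-t_\star}/\zeta(t_\star)$ of the prompts, where $t_\star>1$ and $\zeta$ is the Riemann zeta function. The SFT model cannot identify the shard, and chooses among
$$\pi^{(t)}(i\mid x)=i^{-t}/\zeta(t),\qquad t>1.$$
The checkpoint $\pi^{(t)}$ has tail exponent $c(t)=(t_\star-1)/t$. The RL features are separable as before, so they are more informative than this SFT family.

The base model is $\pi^{(t_0)}$. At the population level, standard SFT returns $t_\star$. TailSFT with retained fraction $q\in(0,1)$ minimizes the mean of the largest $q$ fraction of the offsets $\log(\pi^{(t_0)}/\pi^{(t)})$ on the demonstrations. Call its minimizer $t_q$.

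**Proposition 4.2.** *In this model, $c(t_q)>c(t_\star)$ if and only if $c(t_\star)<c(t_0)$. In that case TailSFT has higher cross-entropy and lower pass@1 than standard SFT, and the range*
$$c(t_\star)<\kappa(Z)<\min\{c(t_q),1\}$$
*is nonempty. For every $Z$ in this range, GRPO succeeds from the TailSFT checkpoint for all feature maps with contrasts in $Z$. For every $\delta>0$, one of these feature maps makes GRPO from the standard checkpoint permanently lose a set of positive mass with probability at least $1-\delta$.*

The first equivalence resembles the empirical diagnostic of Malladi et al. (2026), which predicts a benefit from TailSFT when standard SFT loses coverage that the base model had.

### 4.3 Offset Filtering During RL

A heavy tail does its damage through updates with large gain. Skipping these updates makes coverage at a single scale sufficient.

**Proposition 4.3.** *Let $K\ge1$ and $\varepsilon\in(0,1/2]$. Run GRPO, but skip every group whose gain exceeds $\tau=\log(2K/\varepsilon)$. For every checkpoint and every $\kappa$, the expected number of steps until $\operatorname{err}\le\operatorname{Cov}_K+\varepsilon$ is at most*
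$$C\,\gamma^{-2}\,(K/\varepsilon)^{1+2\kappa}\log(2K/\varepsilon),$$
*where $C$ depends only on $G$, $\eta$ and $\kappa$.*

## 5 Discussion

In our model, a checkpoint is a safe start for GRPO when its tail exponent and the group rule both exceed the interference of the features. This gives SFT a definite target, the moment $M_c=\mathbb E[e^{c\ell}]$, and a reason to attend to the highest-loss demonstrations.

The results have limits. The policy is log-linear in whole responses, $\kappa$ is a worst-case quantity, and the lower bounds choose the features adversarially. We have not measured $\kappa$ in language models. The boundary $\kappa=\min\{c_\star,1\}$ remains open, as does the question of whether moments of order above one give polynomial time for $1/2\le\kappa<1$.

## A Additional Related Work

**Interference.** Schaul et al. (2019) explain RL plateaus by the coupling of shared parameters with on-policy data. Barakat et al. (2026) use inner products between prompt gradients to study conflict between pass@$K$ and pass@1. Our ratio is a normalized worst case of such inner products.

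**Tails and filtering.** Schaeffer et al. (2025) trace power laws in pass@$K$ to a heavy tail of prompt difficulties. The population form of a quantile filter is the conditional value-at-risk (Rockafellar and Uryasev, 2000). The filter in Proposition 4.3 adapts the offset rule of Malladi et al. (2026), and resembles PPO clipping (Schulman et al., 2017) with a reference that is never reset.

**Proof techniques.** The norm recursion in Lemma B.2 is that of Novikoff (1962). Mousavi-Hosseini and Erdogdu (2026) also use margin arguments for policy gradient. The idea that a summable sampling probability causes permanent starvation appears in Mei et al. (2021). The potential used for last-iterate convergence is the implicit objective described by Davis and Recht (2025).

## B Theoretical Analysis: GRPO on Separable Tasks

We allow general weights in (1). Fix an integer $1\le b\le G-1$. Assume $\alpha_j\in(0,1]$ for $1\le j\le G-b$ and $\alpha_j=0$ otherwise. GRPO has $b=1$. A step is an *update* if $\alpha_j>0$. Let $a=\eta\min_{1\le j\le G-b}\alpha_j$.

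The letter $C$ denotes a constant that may change between occurrences. It depends only on $G$, $a$, $c$, $\kappa$ and any auxiliary exponents that have been fixed.

Claims 1 and 2 below also allow several rewarded responses per prompt. In that case, define $\ell(x)$ as the supremum of $\log(1/\pi_0(y\mid x))$ over rewarded $y$, and $M_c=\mathbb E[e^{c\ell}]$. In these two claims, $\kappa$ may be any upper bound on the interference ratio and $\gamma$ any positive lower bound on the margin.

**Theorem B.1.** *Let $\varepsilon,\delta\in(0,1)$ and $\sigma=\max\{b,1+1/c\}$.*

1. ***Polynomial time above $2\kappa$:*** *If $2\kappa<c\le b$ and $M_c<\infty$, then with probability at least $1-\delta$,*
$$T_\varepsilon=\widetilde O\left(\Big(\frac{M_c^{1+2\kappa}}{\delta^{c+2\kappa}\gamma^{2c}\varepsilon^{\sigma c}}\Big)^{1/(c-2\kappa)}\right).$$
2. ***Success above $\kappa$:*** *If $\kappa<c\le b$ and $M_c<\infty$, then with probability at least $1-\delta$,*
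$$T_\varepsilon\le\exp\Big(C\big(\gamma^{-1}\log(2M_c/(\varepsilon\delta))\big)^{C}\Big).$$
*In particular, training succeeds. If also $\eta\le\gamma^2/(2G)$, then $\operatorname{err}(\theta_k)\to0$ almost surely.*
3. ***Permanent loss below $\kappa$:*** *Let $\mu$ be nonatomic, and let the checkpoint have $\operatorname{err}(0)>0$ and tail exponent $c_\star$. If $\min\{c_\star,b\}<\kappa(Z)$, there are a feature map with contrasts in $Z$ and a set $V$ with $\mu(V)>0$ such that, with probability at least $1-\delta$, $p_{\theta_k}(x)\downarrow0$ for all $x\in V$.*
4. ***A lower bound on the exponent:*** *Let $c\ge2\kappa>0$ and $E<(1+c)/(c-2\kappa)$, with $E$ arbitrary if $c=2\kappa$. For all small $\varepsilon$, some task and checkpoint have interference ratio at most $\kappa$, margin at least $1/(C\log(1/\varepsilon))$, $M_c\le2^c+2$, and $\Pr[T_\varepsilon\ge\varepsilon^{-E}]\ge1/2$.*
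5. ***Exponential time below $2\kappa$:*** *Let $0<c<2\kappa$. For a sequence $\gamma\to0$, there are tasks and checkpoints with interference ratio at most $\kappa$, margin at least $\gamma$, $M_c\le\gamma^{-C}$, and $\Pr[T_{1/5}\ge\exp(\gamma^{-1/C})]\ge1/2$.*

For $b=1$ we have $\sigma c=1+c$, so the exponents in Claims 1 and 4 match.

### B.1 Proof of Theorem B.1

We first bound the damage in terms of the gains, the gains in terms of the tail, and the update rate in terms of the damage. These give Claims 1 and 2. Two constructions then give the other claims.

Let $h(m)$ be the probability of an update on a prompt with success probability $p$ and log-odds $m=\log\frac p{1-p}$. An update occurs if the first response succeeds and the next $b$ fail. It requires at least one success and one failure. Hence
$$2^{-1-b}\min\{e^m,e^{-bm}\}\;\le\;p(1-p)^b\;\le\;h(m)\;\le\;Ge^{-|m|}. \tag{2}$$

Number the updates $n=1,2,\dots$. Update $n$ has weight $w_n=\eta\alpha_j\in[a,1]$ and direction $\hat z_n\in Z$, and it produces the parameter $\vartheta_n$. Put $\vartheta_0=0$, $g_0=0$ and
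$$A_n=\sum_{i\le n}w_i,\qquad g_n=\frac{\|\vartheta_n\|^2}{A_n},\qquad\Gamma_n=\langle\hat z_n,\vartheta_{n-1}\rangle .$$

**Lemma B.2 (Gains control damage).** *For every $n\ge1$:*

*(i) $\gamma^2A_n\le g_n\le A_n$;*

*(ii) $p_{\vartheta_n}(x)\ge e^{-\kappa g_n}p_0(x)$ for every $x$;*

*(iii) $A_ng_n\le A_{n-1}g_{n-1}+w_n(2\Gamma_n+1)$.*

*In particular, if $\Gamma_1,\dots,\Gamma_n\le\tau$, then $g_n\le2\tau+1$ and $n\le(2\tau+1)/(a\gamma^2)$.*

**Proof.** By convexity, $\vartheta_n=A_nv$ for some $v\in Z$. So $g_n=A_n\|v\|^2$, which gives (i).

Every contrast $z$ satisfies $\langle z,\vartheta_n\rangle\ge-\kappa A_n\|v\|^2=-\kappa g_n$. For rewarded $y$ and unrewarded $y'$, this says
$$\pi_{\vartheta_n}(y\mid x)\,\pi_0(y'\mid x)\ge e^{-\kappa g_n}\,\pi_0(y\mid x)\,\pi_{\vartheta_n}(y'\mid x).$$
Summing over $y$ and $y'$ gives $p_{\vartheta_n}(1-p_0)\ge e^{-\kappa g_n}p_0(1-p_{\vartheta_n})$. This proves (ii) when $p_{\vartheta_n}<p_0$, and (ii) is trivial otherwise.

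For (iii), expand $\|\vartheta_{n-1}+w_n\hat z_n\|^2$ and use $w_n^2\|\hat z_n\|^2\le w_n$. The last assertion follows by summing (iii), then using (i) and $A_n\ge an$. ∎

**Lemma B.3 (The tail controls gains).** *Let $c\le b$. From any $\theta$, the probability that the next step is an update with $\langle\hat z,\theta\rangle>t$ is at most $2^GM_ce^{-ct}$.*

**Proof.** Fix $x$ and suppress it from the notation. Let $F$ be the set of indices of failed responses, and $f=|F|$. On an update, $f\ge b\ge c$. The normalizing constant of $\pi_\theta$ cancels in the gain, and $\log(\pi_\theta/\pi_0)\le\ell(x)$ on rewarded responses. Therefore
$$\langle\hat z,\theta\rangle\le\ell(x)+\frac1f\sum_{i\in F}\log\frac{\pi_0(y_i)}{\pi_\theta(y_i)}.$$
For each fixed set $F$ of size $f\ge c$, independence and Hölder's inequality give
$$\mathbb E\prod_{i\in F}\Big(\frac{\pi_0(y_i)}{\pi_\theta(y_i)}\Big)^{c/f}=\Big(\sum_y\pi_\theta(y)^{1-c/f}\pi_0(y)^{c/f}\Big)^f\le1 .$$
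Sum over $F$ and average over $x$ to get $\mathbb E[e^{c\langle\hat z,\theta\rangle}\mathbf 1\{\text{update}\}]\le2^GM_c$. Markov's inequality finishes the proof. ∎

**Lemma B.4 (Error forces updates).** *Let $q_0=\varepsilon^\sigma M_c^{-1/c}$. If $\operatorname{err}(\vartheta_n)>\varepsilon$, a step from $\vartheta_n$ is an update with probability at least $q_0e^{-\kappa g_n}$.*

**Proof.** Put $u(x)=1-p_{\vartheta_n}(x)$. By (2) and Lemma B.2(ii), the probability is at least $e^{-\kappa g_n}\mathbb E[p_0u^b]$. Since $\mathbb E[p_0^{-c}]\le M_c$, Hölder's inequality gives
$$\mathbb E\big[u^{bc/(1+c)}\big]\le\mathbb E[p_0u^b]^{c/(1+c)}\,M_c^{1/(1+c)}.$$
If $bc/(1+c)\le1$, the left side is at least $\varepsilon$. Otherwise it is at least $\varepsilon^{bc/(1+c)}$ by Jensen's inequality. In both cases $\mathbb E[p_0u^b]\ge q_0$. ∎

**Proof of Claim 1.** Fix an integer $T$ and let $\tau=c^{-1}\log(2^{G+1}M_cT/\delta)$. Let $S$ be the first step that is an update with gain above $\tau$. Lemma B.3 gives $\Pr[S\le T]\le\delta/2$.

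Let $N=\min\{T,T_\varepsilon,S\}$. The event $\{k\le N\}$ is determined before step $k$. On this event, Lemmas B.2 and B.4 show that step $k$ is an update with conditional probability at least $q_0e^{-\kappa(2\tau+1)}$. By Lemma B.2, the first $N$ steps contain at most $1+(2\tau+1)/(a\gamma^2)$ updates. Hence
$$\mathbb E[N]\le\frac{(2\tau+2)\,e^{\kappa(2\tau+1)}}{a\gamma^2q_0}.$$
If $T_\varepsilon>T$, then $S\le T$ or $N=T$. Markov's inequality gives
$$\Pr[T_\varepsilon>T]\le\frac\delta2+\frac{C\log(2M_cT/\delta)\,(M_cT/\delta)^{2\kappa/c}\,M_c^{1/c}}{\gamma^2\varepsilon^\sigma\,T}.$$
Since $2\kappa/c<1$, the last term is at most $\delta/2$ for a value of $T$ of the stated order. ∎

**Proof of Claim 2.** For $c>2\kappa$, the time bound follows from Claim 1. Suppose $\kappa<c\le2\kappa$. Fix $\rho\in(\kappa/c,1)$ and put $\nu=2\rho-1\in(0,1)$. Let $k_n$ be the time of update $n$, with $k_0=0$.

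*Two good events.* The series $\sum_kk^{-\rho c/\kappa}$ converges. By Lemma B.3, with probability at least $1-\delta/2$, every update satisfies
$$\Gamma_n\le\frac\rho\kappa\log k_n+\frac1c\log\frac{CM_c}\delta. \tag{3}$$
By Lemma B.4 and Markov's inequality, with probability at least $1-\delta/2$,
$$k_n-k_{n-1}\le\frac{4n^2}{\delta q_0}e^{\kappa g_{n-1}}\quad\text{whenever }k_{n-1}<\infty\text{ and }\operatorname{err}(\vartheta_{n-1})>\varepsilon. \tag{4}$$
Assume both events hold.

*The damage grows sublinearly.* Suppose $\vartheta_0,\dots,\vartheta_{N-1}$ all have error above $\varepsilon$, and put $\bar g_n=\max_{i\le n}g_i$. For $n\le N$, (4) gives $k_n\le4N^3e^{\kappa\bar g_{n-1}}/(\delta q_0)$. Substituting in (3) gives
$$2\Gamma_n+1\le2\rho\,\bar g_{n-1}+\Lambda,\qquad\Lambda=C\log\frac{2M_cN}{\varepsilon\delta}\ge1 .$$
Lemma B.2(iii) now yields
$$g_n\le\bar g_{n-1}+\frac{w_n}{A_n}\big(\nu\bar g_{n-1}+\Lambda\big).$$
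Put $H_n=\nu\bar g_n+\Lambda$. Since $1+\nu u\le(1-u)^{-\nu}$ for $u\in[0,1)$, we have for $2\le n\le N$ that
$$H_n\le H_{n-1}\Big(1+\nu\frac{w_n}{A_n}\Big)\le H_{n-1}\Big(\frac{A_n}{A_{n-1}}\Big)^\nu .$$
Also $H_1\le2\Lambda$ and $A_1\ge a$. Therefore $H_N\le2\Lambda(A_N/a)^\nu$.

*The margin forces linear growth.* Lemma B.2(i) gives $H_N\ge\nu\gamma^2A_N$. As $A_N/a\ge N$, we obtain
$$N^{1-\nu}\le\frac{2\Lambda}{\nu a\gamma^2}.$$
Because $\Lambda$ is logarithmic in $N$, this forces $N\le C(\gamma^{-1}\log(2M_c/(\varepsilon\delta)))^C$. For the largest such $N$, we have $T_\varepsilon=k_N\le4N^3e^{\kappa N}/(\delta q_0)$, using $g_n\le A_n\le n$. This proves the time bound. Letting $\delta\to0$ for countably many $\varepsilon\to0$ proves success.

*The last iterate.* Discard prompts with $p_0=1$, which contribute nothing. Let $m_x(\theta)$ be the log-odds of success. Its gradient is the mean rewarded feature minus the mean unrewarded feature, so it lies in $Z$. Its Hessian is a difference of two covariance matrices of norm at most one, so it has norm at most one.

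With $p$ the probability corresponding to log-odds $m$, define
$$f(m)=\sum_j\alpha_j\binom Gjp^j(1-p)^{G-j},\qquad J(\theta)=\mathbb E_x\int_{m_x(\theta)}^\infty f(m)\,dm,\qquad\bar f=\mathbb E_xf(m_x(\theta)).$$
The expected step is $-\eta\nabla J$, and $\|\nabla J\|\ge\gamma\bar f$. The expected squared length of the step is at most $\eta^2\bar f$. Since $|f'|\le Gf$, the Hessian of $J$ has norm at most $(G+1)e^{G\eta}\bar f$ within distance $\eta$ of $\theta$. The expected change in $J$ is thus at most
$$-\eta\gamma^2\bar f^2+\tfrac12(G+1)e^{G\eta}\eta^2\bar f^2,$$
which is nonpositive for $\eta\le\gamma^2/(2G)$. So $J(\theta_k)$ is a nonnegative supermartingale, and it converges almost surely.

The integral defining $J$ is positive, bounded, and decreasing to zero in $m_x$. Hence, along any sequence of parameters, $J\to0$ if and only if $\operatorname{err}\to0$. Success gives a subsequence on which both tend to zero, so both tend to zero along the whole run. ∎

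For Claim 3, choose $z,v\in Z$ with $\langle z,v\rangle=-\kappa\|v\|^2$, which is possible by compactness. Given a set $V$ of *victims*, call the other prompts *drivers*. Give the rewarded response feature $z$ on victims and $v$ on drivers. Give all other responses feature zero. Write $m_0(x)$ for the initial log-odds, and put
$$Q(t)=\mathbb E\big[\mathbf 1\{x\notin V\}\,h(m_0(x)+t)\big],\qquad W=\mathbb E\big[\mathbf 1\{x\in V\}\,e^{m_0(x)}\big].$$

**Lemma B.5 (Starvation).** *Suppose $Q(t)\ge Q_0e^{-\beta t}$ for all $t\ge0$, with $Q_0>0$ and $\beta<\kappa$. Except with probability*
$$\frac{GW}{Q_0\big(1-e^{-(\kappa-\beta)a\|v\|^2}\big)},$$
*no victim ever produces an update, and $p_{\theta_k}\downarrow0$ on $V$.*

**Proof.** After $n$ driver updates and no victim update, the drivers' log-odds have risen by some $t\ge na\|v\|^2$. The victims' log-odds have fallen by $\kappa t$. By (2), the next update comes from a victim with probability at most
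$$\frac{GWe^{-\kappa t}}{Q(t)}\le\frac{GW}{Q_0}\,e^{-(\kappa-\beta)na\|v\|^2}.$$
Sum over $n\ge0$. Since $Q>0$, there are almost surely infinitely many driver updates on the complementary event, so $t\to\infty$. ∎

**Proof of Claim 3.** Fix $\beta\in(\min\{c_\star,b\},\kappa)$. Since $\operatorname{err}(0)>0$, some set $D=\{|m_0|\le L\}$ has positive mass. Consider any $V\subseteq D$ with $\mu(V)\le\mu(D)/2$. By (2), the drivers in $D$ give
$$Q(t)\ge2^{-2-b}\mu(D)\,e^{-b(L+t)}\qquad(t\ge0). \tag{5}$$
If $\beta\ge b$, this is the hypothesis of Lemma B.5.

Otherwise $c_\star<\beta$, and we pick $\xi>0$ with $c_\star+\xi<\beta$. Since $0<c_\star<\infty$, the set $\{-(1+\xi)t<m_0\le-t\}$ has mass $e^{-(c_\star+o(1))t}$. For $t>L$ it consists of drivers, and each has $h(m_0+t)\ge2^{-1-b}e^{-\xi t}$. So $Q(t)\ge e^{-\beta t}$ for large $t$, and (5) handles the remaining bounded range.

In both cases, Lemma B.5 applies with a constant $Q_0$ that does not depend on $V$. Now $W\le e^L\mu(V)$, and $\mu$ is nonatomic. Choosing $V$ with small positive mass makes the exceptional probability at most $\delta$. ∎

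In that construction, a gain of $t$ causes damage $\kappa t$. The next one attains nearly the damage $2\kappa t$ allowed by Lemma B.2. It uses drivers whose contrasts shrink geometrically, and a victim whose dominant wrong response changes over time.

**Lemma B.6 (A slow task).** *Fix $c,\kappa>0$ and $s\in(0,1/4)$ with $cs\le1$. Put $\lambda=1+s$ and $\Delta=c-2\kappa+(1+8\kappa)s$. There is a constant $C_1$ with the following property. Let $n\ge1$, $L_0\ge C_1n$ and $L_j=L_0\lambda^{sj}$. Let $\omega\in(0,1/2]$ and $0<p\le1/(4(n+1))$ satisfy*
$$\log\frac1{\omega p}\ge\max\{\Delta,0\}L_n+(4\kappa+2)L_0. \tag{6}$$
*Then some task in $\mathbb R^2$ and some checkpoint have interference ratio at most $\kappa$, margin at least $\gamma=\Theta(\lambda^{-3n}/L_0)$, and $M_c\le2^c+1+\omega p^{-c}$. On this task, with probability at least $1/2$,*
$$\operatorname{err}(\theta_k)\ge\omega/2\qquad\text{for all }k\le e^{cL_{n-1}}/(4G).$$

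**Proof.** *The features.* Put $\kappa'=\min\{2\kappa,1/2\}$ and
$$B^2=\max\Big\{1,\frac1{2\kappa\kappa'}\Big\}\lambda^nL_0,\qquad\frac1\gamma=(2+8\kappa)\lambda^{2n}B^2 .$$
For $j=0,\dots,n$, let
$$r_j=B\gamma\lambda^{(1-s)(n-j)},\qquad v_j=(r_j,\gamma),\qquad z_j=(-4\kappa r_j,\;4\kappa r_j^2/\gamma).$$
Let $Z$ be the convex hull of these vectors. They have norm at most one and second coordinate at least $\gamma$. So the margin is at least $\gamma$.

To bound the interference ratio, it suffices to test each of these vectors against an arbitrary $\xi=(\xi_1,\xi_2)\in Z$. Since $\xi_2\ge\gamma$,
$$\langle z_j,\xi\rangle\ge-4\kappa r_j\xi_1+4\kappa r_j^2\ge-\kappa\xi_1^2 .$$
Also $\langle v_j,\xi\rangle\ge r_j\xi_1$, which is nonnegative unless $\xi_1<0$. Suppose $\xi_1<0$. Each $v_j$ and $z_j$ satisfies the linear inequality $\xi_2+B\xi_1/2\ge\kappa'B^2\gamma$, so all of $Z$ does. The AM–GM inequality then gives
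$$\kappa\xi_2^2\ge2\kappa\kappa'B^3\gamma|\xi_1|\ge\lambda^nB\gamma|\xi_1|\ge r_j|\xi_1|.$$
Thus $\kappa(Z)\le\kappa$.

*The prompts.* There are three kinds.

- Driver $j$ has mass $\mu_j=e^{-cL_j}/(2(n+1))$, two responses, contrast $v_j$ and initial log-odds $-L_j$.
- The victim has mass $\omega$. Its rewarded response has feature $0$ and initial probability $p$. Its $n+1$ other responses have features $-z_j$ and equal initial probabilities.
- The remaining mass is on a prompt whose only response is rewarded.

The bound on $M_c$ follows by adding the three contributions.

*Phases.* While only drivers have produced updates, $\theta=(u,\gamma A)$, where $A$ is the total update weight. Put $u_j=L_j/r_j=u_0\lambda^j$ and $u_{-1}=0$. *Phase $j$* is the range $u_{j-1}\le u<u_j$. An update made in phase $j$ is *regular* if it comes from a driver $i\le j$.

Suppose all updates so far were regular and the process is in phase $j$. A regular update of weight $w$ in phase $i$ raises $u$ by at least $wr_i$, and $r_i$ decreases in $i$. So $A\le\int_0^udu'/r(u')$, where $r(\cdot)$ equals $r_i$ on phase $i$. In particular,
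$$A\le u/r_j,\qquad\gamma^2A\le\gamma^2L_j/r_j^2\le L_n/B^2\le1. \tag{7}$$
The ratios $u_i/r_i$ grow geometrically with factor $\lambda^{2-s}$. Summing the integral by phases gives
$$r_j^2A\le L_0+\frac{1-\lambda^{-1}}{1-\lambda^{-(2-s)}}L_j\le L_0+\Big(\frac12+s\Big)L_j .$$
For the last step, concavity gives $1-\lambda^{-(2-s)}\ge(1-s/2)(1-\lambda^{-2})$. The fraction is therefore at most $2(1+s)/(4-s^2)\le1/2+s$.

Now $\langle z_j,\theta\rangle=-4\kappa(r_ju-r_j^2A)$, which is nonpositive by (7). For $j\ge1$ we also have $r_ju\ge(1-s)L_j$. So for every $j\ge0$,
$$\langle z_j,\theta\rangle\le\min\big\{0,\;-2\kappa(1-4s)L_j+4\kappa L_0\big\}. \tag{8}$$
The victim's odds of success are at most $2(n+1)p\,e^{\langle z_j,\theta\rangle}\le1/2$. The error is therefore at least $\omega/2$.

*Irregular updates are unlikely.* Driver $i$ has log-odds $m_i=-L_i+r_iu+\gamma^2A$. In phase $j$, (7) gives $-sL_j-L_0\le m_j\le1$. By (2), driver $j$ produces an update with probability at least $\mu_je^{m_j}/C$ per step. We compare the sources of irregular updates with this rate.

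For $i>j$, we have $\mu_i\le\mu_j$ and $m_i\le m_j-(\lambda^s-1)L_0$. The total relative rate of these drivers is at most $Cn\,e^{-(\lambda^s-1)L_0}$. By (2), (8) and (6), the relative rate of the victim is at most
$$C(n+1)^2\,\omega p\,e^{\Delta L_j+(4\kappa+1)L_0}\le C(n+1)^2e^{-L_0}.$$
Each regular update raises $u$ by at least $a\gamma$. Also $u_n\le\gamma^{-2}$ and $n\le1/\gamma$. So the probability of any irregular update in phases $0,\dots,n$ is at most
$$C\gamma^{-5}e^{-(\lambda^s-1)L_0}\le C\lambda^{15n}L_0^5\,e^{-(\lambda^s-1)L_0}.$$
This is at most $1/4$ when $C_1$ is large enough.

*The last phase is slow.* Each update moves $u$ by at most one. Phase $n$ has length $su_{n-1}\ge sL_0>1$ for large $C_1$. A run with only regular updates therefore enters phase $n$.

At that moment, take $i\le n-1$ and put $t=u_{n-1}/u_i\ge1$. Then $m_i\ge L_i(t-1)$ and $L_{n-1}=L_it^s$. Since $cs\le1$, we have $c+t-1\ge ct^s$, so $cL_i+m_i\ge cL_{n-1}$. Driver $n$ has mass at most $e^{-cL_{n-1}}/(2(n+1))$. By (2), the drivers together produce updates at a rate of at most $Ge^{-cL_{n-1}}$.

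Thus the probability that the next update is a driver's and arrives within $e^{cL_{n-1}}/(4G)$ steps is at most $1/4$. Outside the two exceptional events, the error is at least $\omega/2$ for the stated time. ∎

**Proof of Claim 4.** Here $\Delta>0$. Fix $s$ and $n$. Take $\omega=4\varepsilon$ and $p=\omega^{1/c}$, so that $M_c\le2^c+2$. Define $L_0$ by equality in (6). As $\varepsilon\to0$, we have $L_0=\Theta(\log(1/\varepsilon))$ and $p\to0$. So Lemma B.6 applies for small $\varepsilon$, with $1/\gamma=O(\log(1/\varepsilon))$ and
$$cL_{n-1}=\frac{(1+c)\,\lambda^{-s}}{\Delta+(4\kappa+2)\lambda^{-sn}}\,\log\frac1{4\varepsilon}.$$
Letting $n\to\infty$ and then $s\to0$, the coefficient tends to $(1+c)/(c-2\kappa)$, or to infinity if $c=2\kappa$. Choose $s$ and $n$ so that it exceeds $E$. ∎

**Proof of Claim 5.** Choose $s$ so small that $\Delta\le0$. Take $L_0=C_1n$, $\omega=1/2$ and $p=e^{-(4\kappa+2)L_0}$. Lemma B.6 applies for large $n$. It gives $1/\gamma=e^{\Theta(n)}$ and $M_c=e^{O(n)}$. With probability at least $1/2$, the error is at least $1/4$ for $e^{cL_{n-1}}/(4G)$ steps, and $L_{n-1}=e^{\Omega(n)}$. ∎

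## C Details for the Consequences in Section 4

Here $b=1$.

**Proof of Corollary 4.1.** Use the features of Lemma B.5, and fix $c\in(0,\kappa)$. Under $\pi^{\rm bad}$, the drivers have mass $\varepsilon/2$, and their values of $-m_0$ are exponentially distributed with rate $c$. The drivers with $-m_0\in[t,t+1]$ give $Q(t)\ge Q_0e^{-ct}$ for some $Q_0>0$.

The victims have mass $1-\varepsilon/2$ and a common success probability $p\le\varepsilon/2$. Take $p$ small enough that the exceptional probability in Lemma B.5 is at most $\delta$. Outside that event, pass@1 never exceeds $\varepsilon/2+p\le\varepsilon$. All initial success probabilities are positive, so pass@$K$ tends to one.

For the second checkpoint, lower the victims' success probability to $p/2$ and cap the drivers' values of $-m_0$ at $L$. Its loss is bounded, so GRPO succeeds by Claim 2 of Theorem B.1 with moment order one.

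The change on the victims strictly worsens cross-entropy and each pass@$K$, by amounts that do not depend on $L$. By dominated convergence, the effect of the cap on each of these quantities vanishes as $L\to\infty$. A large $L$ therefore works for all $K\le K_0$. ∎

**Proof of Proposition 4.2.** The rewarded index $i$ satisfies $\Pr[i\ge I]=\Theta(I^{1-t_\star})$. Its loss under $\pi^{(t)}$ is $t\log i+\log\zeta(t)$. This gives $c(t)=(t_\star-1)/t$.

Let $\psi(t)=-\zeta'(t)/\zeta(t)$, the mean of $\log i$ under $\pi^{(t)}$. It is strictly decreasing. Let $U^+$ and $U^-$ be the means of the largest and smallest $q$ fractions of $\log i$ under the data. Then $U^-<\psi(t_\star)<U^+$.

The offset is $(t-t_0)\log i+\log(\zeta(t)/\zeta(t_0))$. So the TailSFT objective is strictly convex, with derivative $U^--\psi(t)$ for $t<t_0$ and $U^+-\psi(t)$ for $t>t_0$. The signs of these derivatives locate the minimizer:

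- if $t_0<t_\star$, then $t_0\le t_q<t_\star$;
- if $t_0=t_\star$, then $t_q=t_\star$;
- if $t_0>t_\star$, then $t_\star<t_q\le t_0$.

Since $c(t)$ is strictly decreasing, the equivalence follows.

Suppose $t_q<t_\star$. Cross-entropy is uniquely minimized at $t_\star$. The derivative of pass@1 in $t$ is minus the covariance, under $\pi^{(t)}$, of $\log i$ and the decreasing function $i^{-t_\star}/\zeta(t_\star)$. It is therefore positive, so TailSFT has lower pass@1.

The stated range is nonempty because $c(t_\star)<1$ and $c(t_\star)<c(t_q)$. The two conclusions about GRPO are Claims 2 and 3 of Theorem B.1. ∎

**Proof of Proposition 4.3.** Lemma B.2 applies to the updates that pass the filter. There are at most $(2\tau+1)/(a\gamma^2)$ of them, and $p_\theta\ge e^{-\kappa(2\tau+1)}p_0$ throughout the run.

Fix a prompt with $p_0>1/K$, and write $p=p_\theta(x)$. Call an unrewarded response *open* if its contrast $z$ has $\langle z,\theta\rangle\le\tau$. Any other unrewarded response $y$ satisfies
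$$\pi_\theta(y\mid x)\le Ke^{-\tau}\pi_0(y\mid x)=\tfrac\varepsilon2\,\pi_0(y\mid x).$$
So the total probability $u$ of the open responses is at least $1-p-\varepsilon/2$. In particular, $\max\{p,u\}\ge1/3$.

A group with both outcomes passes the filter if all its failures are open. This has probability at least
$$\max\{p^{G-1}u,\;pu^{G-1}\}\ge3^{-G}pu.$$
If $\operatorname{err}(\theta)>\operatorname{Cov}_K+\varepsilon$, then $\mathbb E[u\,\mathbf 1\{p_0>1/K\}]\ge\varepsilon/2$. The next step then passes the filter with probability at least
$$3^{-G}e^{-\kappa(2\tau+1)}\frac\varepsilon{2K}=3^{-G}e^{-\kappa}\Big(\frac\varepsilon{2K}\Big)^{1+2\kappa}.$$
Dividing the bound on the number of updates by this probability bounds the expected time. ∎
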